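# SUFFICIENCY OF CONDITIONAL ASSOCIATION IN MONOTONE LATENT VARIABLE MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

Ellis and Junker (1997) proved that an infinite sequence of manifest variables has a monotone, unidimensional, conditionally independent representation with a tail-measurable latent variable if and only if it satisfies conditional association and vanishing conditional dependence. We show that *for continuous traits the second condition follows from the first*. In particular, binary variables have such a representation with a continuously distributed latent variable if and only if they are conditionally associated and their tail σ-field is nonatomic. For arbitrary real variables, the main theorem replaces vanishing conditional dependence by a countable, often empty, list of equations for pairs of variables. In the binary case no equation in this list can be omitted.

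Conditional association can be weakened at the same time. If the mean score has a continuous limiting distribution, the model holds if and only if every two dichotomized variables have nonnegative covariance in every score group of every positively weighted rest score.

## 1. Introduction

A test is often regarded as a finite part of an unlimited supply of items $\mathbf X=(X_1,X_2,\dots)$. The claim that these items measure a single attribute is usually expressed by the *monotone latent variable (LV) model*, which asks for a random variable $\Theta$ such that

1. $\Theta$ is real-valued,
2. the items are conditionally independent given $\Theta$, and
3. every response function $P[X_i>x\mid\Theta]$ is nondecreasing in $\Theta$.

The problem is to recognize this model from the distribution of $\mathbf X$ alone.

Rosenbaum (1984) and Holland and Rosenbaum (1986) showed that the model implies *conditional association*. The converses found afterwards combine positive dependence with a separate condition that supplies conditional independence. Ellis and Van den Wollenberg (1993) assumed experimental independence. Junker (1993), building on the essential unidimensionality of Stout (1990), added a negative association condition. Ellis and Junker (1997) and Junker and Ellis (1997) used *vanishing conditional dependence* and obtained necessary and sufficient conditions for the model with a tail-measurable $\Theta$. To our knowledge theirs is still the strongest characterization. Later work has mainly concerned the testing of such conditions (Yuan & Clarke, 2001; Ligtvoet, 2022; Ellis & Sijtsma, 2023; Ellis, Van der Ark & Sijtsma, 2025).

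Vanishing conditional dependence is equivalent to independence given the tail σ-field, so it comes close to assuming restriction 2. Simulations show, however, that tests of conditional association can detect violations of that restriction (Straat, Van der Ark & Sijtsma, 2016). This paper determines how much conditional independence is a logical consequence of conditional association. The main theorem and its binary case can be summarized as follows:

> Every conditionally associated sequence determines a real variable $\Theta$ in which all items are monotone. Outside the atoms of $\Theta$, the items are conditionally independent given $\Theta$. The tail-measurable monotone LV model holds if and only if one covariance vanishes for each atom and each pair of items whose response functions jump on both sides of that atom. For binary items $\Theta$ generates the tail σ-field, so conditional association alone is necessary and sufficient whenever this σ-field is nonatomic.

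These conclusions are exact and concern every item. A second characterization also discards most of conditional association. It bears on two questions left open by Ellis and Junker: whether one may condition on estimators, and whether conditions on pairs suffice.

*Overview of the paper.* Section 2 fixes the notation, and section 3 constructs $\Theta$. Section 4 derives conditional independence from conditional association. Sections 5 and 6 give the two characterizations, and section 7 shows that the remaining restrictions are needed. Sections 8 and 9 contain open questions and a discussion. All lemmas are proved in the appendix, section 10.

## 2. Notation and Preliminary Concepts

The *items* $X_i$ are real random variables on one probability space. Write $\mathbf X_K=(X_i:i\in K)$ and $\mathbf X_{-i}=(X_j:j\ne i)$. A *step* of item $i$ is an indicator $\mathbf 1[X_i>x]$. Functions are Borel measurable, and "nondecreasing" is meant coordinatewise. Relations between random variables hold almost surely, and σ-fields are identified up to null events.

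The tail σ-field is $\tau(\mathbf X)=\bigcap_n\sigma(X_n,X_{n+1},\dots)$, and a variable that is measurable with respect to it is *tail-measurable*. An *atom* of a random variable $U$ is a number $a$ with $P[U=a]>0$. We call $U$ *continuous* if it has no atoms; no density is required. A σ-field is *nonatomic* if each of its nonnull events is a disjoint union of two of its nonnull events.

$\mathbf X$ is *conditionally associated* if
$$\operatorname{Cov}(f(\mathbf X_K),g(\mathbf X_K)\mid H)\ge0$$
for all disjoint finite sets $K,L$, all bounded nondecreasing $f,g$, and all nonnull $H\in\sigma(\mathbf X_L)$. By martingale convergence this is equivalent to the usual definition, in which one conditions on any function of $\mathbf X_L$.

$\mathbf X$ has *vanishing conditional dependence* if $\operatorname{Cov}(f(\mathbf Y),g(\mathbf Z)\mid X_{n+1},\dots,X_m)\to0$ as $m\to\infty$, for all $n$, all partitions $(\mathbf Y,\mathbf Z)$ of $(X_1,\dots,X_n)$, and all bounded $f,g$.

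We use two earlier theorems.

**Theorem A** (Holland & Rosenbaum, 1986, Theorem 6). The monotone LV model implies conditional association.

**Theorem B** (Ellis & Junker, 1997, Theorems 2 and 5). Vanishing conditional dependence is equivalent to conditional independence of $\mathbf X$ given $\tau(\mathbf X)$. The monotone LV model holds with a tail-measurable latent variable if and only if $\mathbf X$ has this property and is conditionally associated. That latent variable is unique up to a strictly increasing transformation.

## 3. Tail Scores

Let $D_n$ be the set of variables $g(\mathbf X_B)$, where $B$ is a finite subset of $\{n,n+1,\dots\}$ and $g$ is nondecreasing with values in $[0,1]$. We call $U$ a *tail score* if, for every $n$, it is a limit in probability of members of $D_n$. Thus a tail score can be approximated by monotone scoring rules applied to remote items. It is tail-measurable, and its definition involves no latent variable model. The limiting proportion correct, if it exists, is an example.

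A tail score $\Theta$ is *principal* if every tail score is a nondecreasing function of $\Theta$. Two principal tail scores order the population in the same way, so the choice between them is immaterial.

**Theorem 1.** Every conditionally associated sequence has a principal tail score $\Theta$. If the items are binary, then $\sigma(\Theta)=\tau(\mathbf X)$.

*Proof.* See Lemmas 3 and 4. ∎

## 4. Conditional Association and Conditional Independence

It may seem that lower bounds on covariances cannot exclude an excess of positive dependence. The following example shows how they do.

*Example 1.* Let $\Theta$ be uniform on $(0,1)$. Given $\Theta$, let $X_2,X_3,\dots$ be independent binary items with success probability $\Theta$, and let $X_1=X_2$. Every pair has nonnegative covariance given any fixed response pattern on other items. Now use a long block of remote items to select the persons with $\Theta+X_2/2$ close to $3/4$. About half of them have $X_2=1$ and $\Theta\approx1/4$. The others have $X_2=0$ and $\Theta\approx3/4$. The first half does better on item 1 and worse on item 3, so the covariance of $X_1$ and $X_3$ in the selected group is close to $-1/8$. Conditional association fails.

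If the dependence between $X_1$ and $X_2$ is weaker, the two values of $\Theta$ must be chosen closer together. The argument can fail only where this is impossible.

To make this precise, let $\Theta$ be a tail score and put $P_{ix}(\Theta)=P[X_i>x\mid\Theta]$. At an atom $a$ of $\Theta$ define the *lower and upper jumps*
$$d^-_{ix}(a)=P_{ix}(a)-\operatorname*{ess\,sup}_{[\Theta<a]}P_{ix}(\Theta),\qquad d^+_{ix}(a)=\operatorname*{ess\,inf}_{[\Theta>a]}P_{ix}(\Theta)-P_{ix}(a).$$
Over a null event, the supremum is taken to be 0 and the infimum 1.

**Theorem 2.** Let $\mathbf X$ be conditionally associated, and let $\Theta$ be a tail score. For all $i$ and $x$:

1. $P_{ix}$ can be chosen nondecreasing.
2. $P[X_i>x\mid\mathbf X_{-i}]=P_{ix}(\Theta)$ on the event that the value of $\Theta$ is not an atom.
3. At every atom $a$,
$$\operatorname{Var}\big(P[X_i>x\mid\mathbf X_{-i}]\;\big|\;\Theta=a\big)\le d^-_{ix}(a)\,d^+_{ix}(a).$$

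Moreover:

4. If $\Theta$ is principal and $a$ is an atom, then the supremum of $|\operatorname{Cov}(I,I'\mid\Theta=a)|$ over steps $I,I'$ of distinct items with indices at least $n$ tends to 0 as $n\to\infty$.

*Proof.* Parts 2.1–2.3 are Lemma 5, and 2.4 is Lemma 6. ∎

**Corollary 1.** If $\mathbf X$ is conditionally associated and has a continuous tail score $\Theta$, then $\mathbf X$ satisfies the monotone LV model with $\Theta$ and has vanishing conditional dependence.

*Proof.* Since $\sigma(\Theta)\subseteq\sigma(\mathbf X_{-i})$, part 2.2 says that $X_i$ and $\mathbf X_{-i}$ are independent given $\Theta$. This holds for every $i$, so the items are mutually independent given $\Theta$. Now use 2.1 and Theorem B. ∎

Even when there are atoms, 2.2 and 2.4 show that conditionally associated binary items are essentially independent, in the sense of Stout (1990), given their principal tail score.

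## 5. Characterization of the Monotone LV Model Using Conditional Association

Let $\mathbf X$ be conditionally associated, with principal tail score $\Theta$. Call item $i$ *loose* at an atom $a$ if $d^-_{ix}(a)\,d^+_{ix}(a)>0$ for some $x$. Call $(a,i,j)$ a *critical triple* if $i<j$ and both items are loose at $a$. Finally, define
$$C_{ij}=\lim_{n\to\infty}\lim_{m\to\infty}\operatorname{Cov}(\arctan X_i,\arctan X_j\mid X_n,\dots,X_m).$$
By martingale convergence this limit exists and equals the covariance given $\tau(\mathbf X)$. The arctangent serves only to avoid moment assumptions.

**Theorem 3.** For any sequence $\mathbf X$ of real random variables, conditions 3.1 and 3.2 are equivalent:

1. $\mathbf X$ satisfies the monotone LV model with a tail-measurable latent variable.
2. $\mathbf X$ is conditionally associated, and $E(C_{ij}\mid\Theta=a)=0$ for every critical triple $(a,i,j)$.

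*Proof. 3.1 implies 3.2:* By Theorem B, $\mathbf X$ is conditionally associated and all $C_{ij}$ vanish.

*3.2 implies 3.1:* Lemma 7, which rests on Theorem 2, shows that $\mathbf X$ is conditionally independent given $\tau(\mathbf X)$. Theorem B then applies. ∎

*Remarks.* There are no critical triples if $\Theta$ is continuous. There are also none if the support of $\Theta$ is a nondegenerate interval and the response functions are continuous, since at least one of the two jumps is then zero. Hence a point mass at the floor or ceiling of such a scale requires no extra condition.

For binary items, the continuous case can be stated without tail scores.

**Theorem 4.** For binary items, conditions 4.1 and 4.2 are equivalent:

1. $\mathbf X$ satisfies the monotone LV model with a continuous, tail-measurable latent variable.
2. $\mathbf X$ is conditionally associated and $\tau(\mathbf X)$ is nonatomic.

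*Proof. 4.1 implies 4.2:* Theorem A gives conditional association. Any nonnull tail event can be split by cutting the continuous latent variable at a suitable value.

*4.2 implies 4.1:* By Theorem 1 the principal tail score generates $\tau(\mathbf X)$, so it has no atoms. Apply Corollary 1. ∎

Nonatomicity says nothing about dimension or about conditional independence. It holds in Example 1, and in every multidimensional model in which some continuous trait is tail-measurable. Within this class, conditional association by itself yields all three restrictions of the model.

## 6. Characterization of the Monotone LV Model Using Score Groups

A *weighted score* is a finite linear combination of steps with nonnegative coefficients. We say that $\mathbf X$ has *score-group positivity* if
$$\operatorname{Cov}(I,I'\mid S\in J)\ge0$$
whenever $I,I'$ are steps of two distinct items, $S$ is a weighted score of other items, and $J$ is an interval with $P[S\in J]>0$. For binary items this reads
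$$\operatorname{Cov}\Big(X_i,X_j\;\Big|\;s\le\sum_{k\ne i,j}w_kX_k\le t\Big)\ge0,\qquad w_k\ge0,$$
with finitely many nonzero weights. Covariances of this kind, with weights obtained by regression, underlie the tests of Ellis and Sijtsma (2023).

A sequence of *mean scores* has the form
$$M_n=|B_n|^{-1}\sum_{i\in B_n}\varphi_i(X_i),$$
where the $B_n$ are finite, $|B_n|\to\infty$, and each $\varphi_i$ is nondecreasing with values in $[0,1]$. The proportions correct on any tests of increasing length are an example.

**Theorem 5.** Let $\mathbf X$ be a sequence of real random variables. Suppose that some sequence of mean scores $M_n$ converges in distribution to a continuous distribution. Then conditions 5.1–5.4 are equivalent:

1. $\mathbf X$ satisfies the monotone LV model with a tail-measurable latent variable.
2. $\mathbf X$ satisfies the monotone LV model.
3. $\mathbf X$ is conditionally associated.
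4. $\mathbf X$ has score-group positivity.

*Estimation of the latent variable:* Under these conditions $M_n$ converges in probability, and its limit can serve as the latent variable in 5.1.

*Proof.* That 5.1 implies 5.2, and that 5.3 implies 5.4, is immediate. Theorem A shows that 5.2 implies 5.3.

*5.4 implies 5.1:* By Lemma 9, $M_n$ converges in probability to a continuous, tail-measurable $\Theta$. The response functions are nondecreasing by Lemma 10, and conditional independence holds by Lemma 11. ∎

*Remarks.* The hypothesis involves only the univariate distributions of test scores. It holds, for instance, if the mean score converges to a strictly increasing function of a continuous dominant trait, which is the situation that essential unidimensionality is meant to describe. Score-group positivity then forces exact conditional independence given that trait. No negative association condition of the kind used by Junker (1993) is needed.

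## 7. Limits to Further Weakening

For binary items, every equation in 3.2 is needed.

**Theorem 6.** Let the binary sequence $\mathbf X$ satisfy 3.1, let $\Theta$ be its principal tail score, and let $(a,i,j)$ be a critical triple. On an extension of the probability space there is a conditionally associated binary sequence $\mathbf X'$, with the same principal tail score and response functions, that violates the equation in 3.2 for $(a,i,j)$ and for no other triple.

*Proof.* By Theorems B, 1 and 2, the model holds with $\Theta$. Let $\eta>0$ be the smallest of the four jumps of $P_{i0}$ and $P_{j0}$ at $a$. Let $\xi=\pm1$ be a fair sign, independent of $\mathbf X$. On $[\Theta=a]$, redraw items $i$ and $j$ independently, with success probabilities $P_{i0}(a)+\eta\xi$ and $P_{j0}(a)+\eta\xi$. Change nothing else.

The resulting $\mathbf X'$ satisfies the monotone LV model with $\Theta+\mathbf 1[\Theta>a]+\mathbf 1[\Theta=a,\xi=1]$. By Theorem A it is conditionally associated. Its tail σ-field, its tail scores, and its response functions given $\Theta$ are those of $\mathbf X$. Given $\Theta=a$, items $i$ and $j$ now have covariance $\eta^2$. All other conditional covariances of distinct items remain zero. ∎

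Next, Theorem 4 does not extend to items with three categories. This is why Corollary 1 is stated in terms of tail scores.

*Example 2.* Let $\Lambda$ be uniform on $\{0,1\}$, and let $\Gamma$ be independent of $\Lambda$ and uniform on $(0,1)$. Put $\delta_n=1/(8n)$. Given $(\Lambda,\Gamma)$, let the items be independent, with $X_n$ taking the values $0,1,2$ with probabilities
$$\tfrac12-\delta_n(\Lambda+\Gamma),\qquad\delta_n\Gamma,\qquad\tfrac12+\delta_n\Lambda.$$
The monotone LV model holds with $\Lambda+\Gamma$, whose integer part is $\Lambda$. So $\mathbf X$ is conditionally associated.

The ratio $\sum_{n\le N}\mathbf 1[X_n=1]\big/\sum_{n\le N}\delta_n$ tends to $\Gamma$ in mean square, so $\Gamma$ is tail-measurable. For fixed $\Gamma$, the two laws of $X_n$ are equivalent and have squared Hellinger distance $O(\delta_n^2)$. This is summable, so the two product laws are equivalent (Kakutani, 1948). By the zero-one law, a tail event therefore has a conditional probability of 0 or 1 that depends only on $\Gamma$. Hence $\tau(\mathbf X)=\sigma(\Gamma)$, which is nonatomic. However,
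$$\operatorname{Cov}(\mathbf 1[X_1=2],\mathbf 1[X_2=2]\mid\Gamma)=\delta_1\delta_2/4>0,$$
so 3.1 fails by Theorem B.

## 8. Issues for Future Research

*Equal weights.* The proof of Theorem 5 gives single items a weight comparable to that of a whole test. We do not know what follows if only unweighted rest scores are allowed.

*Score groups without mean scores.* We also do not know whether score-group positivity can replace conditional association in Theorem 4.

*Statistical tests.* Example 1 suggests a test for local dependence between items $i$ and $j$. One forms groups on a score in which $j$ is overweighted, and examines the covariance of $i$ with unused items. The best weight and the power of this test remain to be studied.

## 9. Discussion

In the characterization of Ellis and Junker, vanishing conditional dependence supplies conditional independence, and conditional association then orders the true scores. We have shown that conditional association can do both. The reason is that it makes the regression of an item on *all* other items comonotone with every tail score. A variable that is comonotone with a continuous variable must be a function of it, so the other items add no information once the tail score is known.

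Local dependence can therefore be compatible with conditional association only inside discrete classes, where Theorem 2 bounds it by the jumps of the response functions. Theorem 3 lists what must be checked in those classes, and Theorem 6 shows that the list is minimal for binary items. Like the earlier characterization, these results concern infinite sequences. They do not assert that conditional association is sufficient for a fixed finite test.

## 10. Appendix: Lemmas and Proofs

### Notation and General Facts

For bounded $U,V$ and an event $H$, put
$$Q(U,V;H)=P(H)\,E(UV\mathbf 1_H)-E(U\mathbf 1_H)\,E(V\mathbf 1_H).$$
This equals $P(H)^2\operatorname{Cov}(U,V\mid H)$, or 0 if $H$ is null. It is bilinear in $(U,V)$. For uniformly bounded variables it is continuous under convergence in distribution of $(U,V,\mathbf 1_H)$. We use martingale convergence, the π-λ theorem, and the approximation of events by events that depend on finitely many items (Billingsley, 1986).

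*Proposition 1.* The tail scores form a closed convex subset of $L^2$. If $U_n\in D_n$ and $U_n\to U$ weakly in $L^2$, then $U$ is a tail score.

*Proof.* The tail scores are the intersection of the $L^2$-closures of the decreasing convex sets $D_n$. Closed convex sets are weakly closed. ∎

*Proposition 2* (Evans & Gariepy, 1992, sections 1.6–1.7). Let $\nu$ be a probability measure on the line, and let $\psi$ be bounded and measurable. For $\nu$-almost every $t$, as $\varepsilon\downarrow0$, the $\nu$-average of $\psi$ over $[t-\varepsilon,t+\varepsilon]$ tends to $\psi(t)$, and $\varepsilon/\nu[t-\varepsilon,t+\varepsilon]$ has a finite limit.

### Lemmas Concerning Tail Scores

Passing conditional association to limits of remote items is a device of Junker (1993) and Ellis and Junker (1997).

**Lemma 1.** Let $\mathbf X$ be conditionally associated. Let $K$ be finite, possibly empty, and let $H\in\sigma(X_j:j\notin K)$. If each of $U,V$ is either a tail score or a bounded nondecreasing function of $\mathbf X_K$, then $Q(U,V;H)\ge0$.

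*Proof.* Suppose first that $H\in\sigma(\mathbf X_L)$, with $L$ finite and disjoint from $K$. Approximate each tail score by members of $D_n$, with $n$ larger than every element of $L$. Conditional association gives the inequality for the approximations, and hence for the limit. A general $H$ is approximated in probability by events of this form. ∎

Call $(U,V)$ *comonotone* if $(u-u')(v-v')\ge0$ for all points $(u,v)$ and $(u',v')$ in the support of its law. The next lemma is due to Ellis and Van den Wollenberg (1993); we include a short proof.

**Lemma 2.** If $U,V$ take values in $[0,1]$ and $Q(U,V;H)\ge0$ for all $H\in\sigma(U,V)$, then $(U,V)$ is comonotone.

*Proof.* Put $k(\omega,\omega')=\frac12(U(\omega)-U(\omega'))(V(\omega)-V(\omega'))$, so that $Q(U,V;H)=\iint_{H\times H}k\,dP\,dP$. Suppose that the conclusion fails. Small neighborhoods of two offending support points give disjoint nonnull events $H_1,H_2\in\sigma(U,V)$ and a number $\gamma>0$ such that $k\le-\gamma$ on $H_1\times H_2$ and $|k|\le\gamma/2$ on each $H_l\times H_l$.

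Choose $t_1,t_2\in(0,1]$ with $t_1P(H_1)=t_2P(H_2)=s>0$. Cut each $H_l$ into finitely many cells from $\sigma(U,V)$ on which $U$ varies by at most $\varepsilon$. Retain each cell of $H_l$ with probability $t_l$, independently, and let $H$ be the union of the retained cells. The expectation of $Q(U,V;H)$ over this selection is at most
$$\sum_{l,l'}t_lt_{l'}\iint_{H_l\times H_{l'}}k\;+\sum_{\text{cells }C}\iint_{C\times C}|k|\;\le\;-\gamma s^2+\varepsilon.$$
This is negative for small $\varepsilon$, a contradiction. ∎

**Lemma 3.** A conditionally associated sequence has a principal tail score.

*Proof.* Since $L^2(\sigma(\mathbf X))$ is separable, the set of tail scores contains a dense sequence $U_1,U_2,\dots$. By Proposition 1, $\Theta=\sum_k2^{-k}U_k$ is a tail score. By Lemma 1 with $K$ empty and Lemma 2, all pairs $(U_k,U_l)$ are comonotone.

Hence, for $\omega,\omega'$ in one event of probability 1, no two of the differences $U_k(\omega)-U_k(\omega')$ have strictly opposite signs. On this event $\Theta(\omega)\ge\Theta(\omega')$ implies $U_k(\omega)\ge U_k(\omega')$ for all $k$. So $U_k=h_k(\Theta)$ with $h_k$ nondecreasing. Any tail score is an almost sure limit of some sequence $U_{k_r}$. It therefore equals $\limsup_rh_{k_r}(\Theta)$, which is nondecreasing in $\Theta$. ∎

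**Lemma 4.** If $\mathbf X$ is binary and conditionally associated, its principal tail score $\Theta$ generates $\tau(\mathbf X)$.

*Proof.* Let $F=\prod_{i\in K}X_i$ with $K$ finite, and let $B=\{n,\dots,m\}$ be disjoint from $K$. For patterns $z$ of positive probability put $e(z)=E(F\mid\mathbf X_B=z)$.

Let $z\le z'$ be two such patterns, differing exactly on $L\ne\emptyset$, and put $H=[\mathbf X_{B\setminus L}=z_{B\setminus L}]$. Within $H$, the event $[\mathbf X_B=z']$ says that all items in $L$ equal 1, and $[\mathbf X_B=z]$ says that all equal 0. The first condition is increasing in $\mathbf X_L$ and the second is decreasing. So conditional association gives
$$e(z)\le E(F\mid H)\le e(z').$$
Thus $e$ has the nondecreasing extension $y\mapsto\max\{e(z):z\le y\}$, with $\max\emptyset=0$, and $E(F\mid\mathbf X_B)\in D_n$.

Letting $m\to\infty$ and then $n\to\infty$ shows that $E(F\mid\tau(\mathbf X))$ is a tail score, and hence a function of $\Theta$. By the π-λ theorem, $P(A\mid\tau(\mathbf X))$ is a function of $\Theta$ for every $A\in\sigma(\mathbf X)$. Taking $A\in\tau(\mathbf X)$ gives $\tau(\mathbf X)\subseteq\sigma(\Theta)$. The reverse inclusion holds for every tail score. ∎

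### Lemmas Concerning Conditional Independence

**Lemma 5.** Statements 2.1–2.3 hold.

*Proof.* Put $I=\mathbf 1[X_i>x]$ and $R=E(I\mid\mathbf X_{-i})$. Both $R$ and $\Theta$ are measurable with respect to $\sigma(\mathbf X_{-i})$. So for $H\in\sigma(R,\Theta)$, Lemma 1 gives
$$Q(R,\Theta;H)=Q(I,\Theta;H)\ge0.$$
By Lemma 2, $(R,\Theta)$ is comonotone.

For $t$ in the support of $\Theta$, let $\ell(t)$ and $u(t)$ be the smallest and largest $r$ such that $(r,t)$ is in the compact support of $(R,\Theta)$. Comonotonicity means that
$$u(s)\le\ell(t)\quad\text{whenever }s<t.\tag{1}$$
In particular $\ell$ and $u$ are nondecreasing. Since $\ell(\Theta)\le R\le u(\Theta)$ and $P_{ix}(\Theta)=E(R\mid\Theta)$, we may choose $P_{ix}$ between $\ell$ and $u$. Then (1) gives 2.1.

By (1) the open intervals $(\ell(t),u(t))$ are disjoint, so only countably many are nonempty. Those exceptional $t$ that are not atoms have total probability 0. For all nonexceptional $t$ we have $\ell(t)=P_{ix}(t)=u(t)$. This proves 2.2.

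Let $a$ be an atom and $p=P_{ix}(a)$. For support points $s<a<t$, (1) gives $P_{ix}(s)\le\ell(a)$ and $u(a)\le P_{ix}(t)$. Hence $p-d^-_{ix}(a)\le R\le p+d^+_{ix}(a)$ on $[\Theta=a]$, where $R$ has conditional mean $p$. Taking the conditional expectation of
$$(R-p+d^-_{ix}(a))\,(p+d^+_{ix}(a)-R)\ge0$$
gives 2.3. ∎

**Lemma 6.** Statement 2.4 holds.

*Proof.* Put $A=[\Theta=a]$. The covariances in question are nonnegative by Lemma 1. If 2.4 fails, there are $c>0$ and steps $F_n,G_n$ of distinct items with indices at least $n$ such that $\operatorname{Cov}(F_n,G_n\mid A)\ge c$.

Along a subsequence, $F_n$, $G_n$ and $F_nG_n$ converge weakly in $L^2$. By Proposition 1 the limits are tail scores, so they are constant on $A$. Consequently, under $P(\cdot\mid A)$, the binary vectors $(F_1,G_1,F_n,G_n)$ converge in distribution along this subsequence to a vector $(F_1,G_1,F,G)$ in which $(F,G)$ is independent of $(F_1,G_1)$. Both pairs have covariance at least $c$.

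For large $n$ four distinct items are involved, and Lemma 1 gives $Q(F_1,F_n;A\cap[G_1\ne G_n])\ge0$. In the limit, $\operatorname{Cov}(F_1,F\mid G_1\ne G)\ge0$. But $[G_1\ne G]$ has two nonnull parts, $(G_1,G)=(0,1)$ and $(G_1,G)=(1,0)$, and $F_1$ and $F$ are independent within each. Passing from the first part to the second strictly raises the mean of $F_1$ and strictly lowers that of $F$. So the covariance is negative, a contradiction. ∎

**Lemma 7.** Condition 3.2 implies that $\mathbf X$ is conditionally independent given $\tau=\tau(\mathbf X)$.

*Proof.* Conditional association and martingale convergence give
$$\operatorname{Cov}(f(\mathbf X_K),g(\mathbf X_K)\mid\tau)\ge0\tag{2}$$
for finite $K$ and bounded nondecreasing $f,g$. Fix $i<j$, and put $c(x,y)=\operatorname{Cov}(\mathbf 1[X_i>x],\mathbf 1[X_j>y]\mid\tau)\ge0$.

In this covariance we may replace $\mathbf 1[X_i>x]$ by $P[X_i>x\mid\mathbf X_{-i}]$. By 2.2 and 2.3, that variable equals the $\tau$-measurable variable $P_{ix}(\Theta)$ except at atoms where $i$ is loose. The same argument applies to $j$. Hence $c(x,y)=0$ except possibly on events $[\Theta=a]$ with $(a,i,j)$ critical.

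For such a triple, the identity $\arctan t+\pi/2=\int\mathbf 1[t>x](1+x^2)^{-1}dx$ gives
$$0=E(C_{ij}\mid\Theta=a)=\iint\frac{E(c(x,y)\mid\Theta=a)}{(1+x^2)(1+y^2)}\,dx\,dy.$$
The numerator is nonnegative and jointly right-continuous, so it vanishes everywhere. Thus all steps of distinct items are uncorrelated given $\tau$.

We finish with the familiar argument that uncorrelated associated variables are independent (see Newman & Wright, 1981). Let $I_1,\dots,I_k$ be steps of distinct items, $k\ge2$. Both $\prod_{l\ge2}I_l$ and $\sum_{l\ge2}I_l-\prod_{l\ge2}I_l$ are nondecreasing. So (2) yields
$$0\le\operatorname{Cov}\Big(I_1,\prod_{l\ge2}I_l\;\Big|\;\tau\Big)\le\sum_{l\ge2}\operatorname{Cov}(I_1,I_l\mid\tau)=0.$$
By induction, $E(\prod_lI_l\mid\tau)=\prod_lE(I_l\mid\tau)$. ∎

### Lemmas Concerning Score Groups

**Lemma 8.** If $U,W$ are bounded and $Q(U,W;[W\in J])\ge0$ for every interval $J$, then $E(U\mid W)$ is a nondecreasing function of $W$.

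*Proof.* Let $q$ be the quantile function of $W$, let $m(w)=E(U\mid W=w)$, and put $G(t)=\int_0^tm(q(s))\,ds$. It suffices to show that $G$ is convex. If it is not, let $\hat G$ be its greatest convex minorant, and let $(s_0,s_1)$ be a component of $\{G>\hat G\}$. Then $\hat G$ is affine on $[s_0,s_1]$ and equals $G$ at both endpoints.

On any interval where $q$ is constant, $G$ is affine. If $\hat G$ touches $G$ at an interior point of such an interval, convexity forces $\hat G=G$ throughout it. Hence neither $s_0$ nor $s_1$ is interior to such an interval. It follows that, up to endpoints, $(s_0,s_1)=q^{-1}(J)$, where $J$ is the convex hull of $q((s_0,s_1))$. Also, $q$ is not constant on $(s_0,s_1)$, because $G$ is not affine there. Integration by parts now gives
$$(s_1-s_0)\operatorname{Cov}(U,W\mid W\in J)=\int_{s_0}^{s_1}q\,d(G-\hat G)=-\int_{(s_0,s_1)}(G-\hat G)\,dq<0,$$
a contradiction. ∎

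In Lemmas 9–11 we assume score-group positivity and the hypothesis of Theorem 5.

**Lemma 9.** $M_n$ converges in probability to a continuous, tail-measurable $\Theta$. For any finite $K$ there are weighted scores $S_n,S_n'$ with values in $[0,3]$ that both converge in probability to $\Theta$ and that, for each $n$, use disjoint sets of items outside $K$.

*Proof.* Each $\varphi_i(X_i)$ is an $L^1$-limit of weighted scores of item $i$ with total weight at most 1. After changing $M_n$ by at most $1/n$ in $L^1$, we may therefore assume that its summands have this form.

Given $n$ and $m$, assign to each item in $B_n\cup B_m$ one of three colors, independently and uniformly. Let $M_n^{(c)}$ be three times the part of $M_n$ contributed by color $c$, and define $M_m^{(c)}$ likewise. For fixed responses, $M_n^{(c)}$ has mean $M_n$ and variance at most $2/|B_n|$ over the colorings. Hence some fixed coloring satisfies
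$$\sum_{c=1}^3\Big\{E(M_n^{(c)}-M_n)^2+E(M_m^{(c)}-M_m)^2\Big\}\le\frac6{|B_n|}+\frac6{|B_m|}.\tag{3}$$
By score-group positivity and bilinearity, every interval $J$ satisfies
$$Q\big(M_n^{(1)},M_m^{(2)};[M_n^{(3)}+M_m^{(3)}\in J]\big)\ge0.\tag{4}$$

Let $(U,V)$ be a limit in distribution of $(M_n,M_m)$ along any sequence with $n,m\to\infty$, and put $W=U+V$. By (3) and (4), $Q(U,V;[W\in J])\ge0$ whenever the endpoints of $J$ are not atoms of $W$. By approximation this holds for all intervals. So for nonnull $H=[W\in J]$,
$$0\le\operatorname{Var}(U\mid H)\le\operatorname{Cov}(U,W\mid H)\le\text{length}(J).$$
Partitioning the line into short intervals shows that $E\operatorname{Var}(U\mid W)=0$. Thus $U=E(U\mid W)$, which is nondecreasing in $W$ by Lemma 8. The same holds for $V$.

The events $[U>t]$ and $[V>t]$ are therefore nested. They have equal probabilities, because $U$ and $V$ both have the limiting distribution of $M_n$. So $U=V$. Since this holds for every such limit, $M_n$ is Cauchy in probability.

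Its limit $\Theta$ is continuous by hypothesis. For $S_n$ and $S_n'$ take $M_n^{(1)}$ and $M_n^{(2)}$ from (3) with $m=n$, and delete the items in $K$. The deletion changes them by at most $3|K|/|B_n|$. As $K$ is arbitrary, $\Theta$ is tail-measurable. ∎

**Lemma 10.** Let $I,I'$ be steps of items $i\ne j$. Let $C=[I_1=c_1,\dots,I_k=c_k]$, where $k\ge0$, $c_l\in\{0,1\}$, and the $I_l$ are steps of items other than $i,j$. For all $w\ge0$ and all intervals $J$,
$$Q(I,\Theta;C\cap[\Theta+wI'\in J])\ge0,\tag{5}$$
$$Q(I,I';C\cap[\Theta\in J])\ge0.\tag{6}$$
In particular, $E(I\mid\Theta)$ is nondecreasing in $\Theta$.

*Proof.* Take $S_n,S_n'$ from Lemma 9, with $K$ containing all items named in the statement. We may assume that $J\subseteq[0,3+w]$. For a constant $L>3+w$,
$$H_n:=C\cap[S_n+wI'\in J]=\Big[S_n+wI'+L\sum_l2^lI_l\in J+L\sum_l2^lc_l\Big].$$
So $H_n$ is defined by an interval for a weighted score that involves neither item $i$ nor the items of $S_n'$. Hence $Q(I,S_n';H_n)\ge0$. If $w=0$, the score does not involve item $j$ either, and $Q(I,I';H_n)\ge0$.

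Since $\Theta$ is continuous, $\Theta+wI'$ equals an endpoint of $J$ with probability 0. Letting $n\to\infty$ therefore gives (5) and (6). For the last assertion, apply Lemma 8 to (5) with $k=0$ and $w=0$. ∎

**Lemma 11.** $\mathbf X$ is conditionally independent given $\Theta$.

*Proof.* Take $I,I',C$ as in Lemma 10 with $P(C)>0$, and work under $P(\cdot\mid C)$. The law $\nu$ of $\Theta$ still has no atoms. Put
$$\pi(t)=P[I'=1\mid\Theta=t],\qquad m_b(t)=P[I=1\mid\Theta=t,I'=b]\quad(b=0,1).$$
Then
$$\operatorname{Cov}(I,I'\mid\Theta=t)=\pi(t)(1-\pi(t))(m_1(t)-m_0(t)).\tag{7}$$
Let $T$ be the set of $t$ with $0<\pi(t)<1$ at which Proposition 2 holds for $\pi$, $\pi m_1$ and $(1-\pi)m_0$. Outside $T$, (7) vanishes $\nu$-almost everywhere. Shrinking $J=[t-\varepsilon,t+\varepsilon]$ in (6) gives
$$m_0(t)\le m_1(t)\qquad(t\in T).\tag{8}$$

Now let $s<t$ belong to $T$. Apply (5) with $w=t-s$ and $J=[t-\varepsilon,t+\varepsilon]$. The conditioning event is the disjoint union of
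$$H_1=[I'=1,\ |\Theta-s|\le\varepsilon]\quad\text{and}\quad H_0=[I'=0,\ |\Theta-t|\le\varepsilon].$$
Let $\alpha,\beta$ be their probabilities, and put $\lambda=\alpha\beta/(\alpha+\beta)^2$. Within each of these events the covariance of $I$ and $\Theta$ is at most $\varepsilon$. Decomposing the covariance in (5) into parts within and between the two events gives
$$0\le\varepsilon+\lambda\,\{E(I\mid H_1)-E(I\mid H_0)\}\,\{E(\Theta\mid H_1)-E(\Theta\mid H_0)\}.\tag{9}$$

By Proposition 2, there is a $c>0$ such that $\alpha,\beta\ge c\varepsilon$ for small $\varepsilon$. Also $\alpha,\beta\to0$, because $\nu$ has no atoms. Therefore
$$\frac\varepsilon\lambda\le\frac{4\varepsilon\max(\alpha,\beta)}{\min(\alpha,\beta)}\le\frac4c\max(\alpha,\beta)\to0.$$
Divide (9) by $\lambda$ and let $\varepsilon\downarrow0$. This yields $(m_1(s)-m_0(t))(s-t)\ge0$, that is,
$$m_1(s)\le m_0(t)\qquad(s<t\text{ in }T).\tag{10}$$
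By (10), the open intervals $(m_0(t),m_1(t))$ with $t\in T$ are disjoint. Hence equality holds in (8) for all but countably many $t$, and these form a $\nu$-null set. So (7) vanishes almost everywhere.

Return to the original probability measure. We have shown that $\operatorname{Cov}(I,I'\mid\Theta,I_1,\dots,I_k)=0$. Let $K$ be a finite set that excludes $i$ and $j$, and let $I_1,I_2,\dots$ enumerate the steps of its items at rational thresholds. Martingale convergence gives $\operatorname{Cov}(I,I'\mid\Theta,\mathbf X_K)=0$. This holds for all steps $I,I'$ of the two items, so $X_i$ and $X_j$ are independent given $(\Theta,\mathbf X_K)$. Thus
$$E(I\mid\Theta,\mathbf X_K,X_j)=E(I\mid\Theta,\mathbf X_K).$$
By induction on $|K|$, we obtain $E(I\mid\Theta,\mathbf X_K)=E(I\mid\Theta)$ for every finite $K$ that excludes $i$. Since $i$ and its step $I$ are arbitrary, the items are conditionally independent given $\Theta$. ∎
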